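# Efficient First-Order Meta Learning Requires Proximal Update: A Sharp Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which first-order meta-learning methods can be trained to convergence. The minibatch proximal update of Zhou et al. can, because its meta-update is a gradient. We prove a converse for all methods that combine task gradients linearly, a class that contains first-order MAML (FOMAML), Reptile and the proximal update.

Each method has a combinatorial index $p\in\{2,3,\dots,\infty\}$. For $G$-Lipschitz, $L$-smooth tasks and a small inner step size $\alpha$, the complexity of meta-training jumps at accuracy $\Theta((\alpha L)^pG)$. Above this level, ordinary meta-training succeeds with dimension-free polynomial numbers of tasks and gradients. Below it, in dimension $d$, every algorithm needs $e^{\Omega(d)}$ gradient queries, and every learner needs $\Omega(d)$ training tasks even with unlimited computation. The index is infinite exactly for proximal methods, and it equals two for FOMAML and Reptile. We also classify the convex case, where Reptile becomes tractable and FOMAML remains exponentially hard.

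## 1 Introduction

Optimization based meta-learning looks for a shared parameter $w$ from which a new task can be learned quickly. MAML [1] differentiates through the adaptation steps, which requires Hessians. FOMAML [1] and Reptile [2] instead move $w$ along a combination of the gradients seen during adaptation. These updates are cheap, but they need not descend any objective.

Zhou et al. [3] proposed Meta-MinibatchProx in response. For a task with empirical loss $f=\mathcal L_{D_T}$, it computes
$$v=\arg\min_{v'}\ f(v')+\tfrac\lambda2\|v'-w\|^2$$
and uses the update $\lambda(w-v)$. Their Lemma 1 shows that this update is the gradient of the optimal value, so the theory of SGD applies. They left open how the other first-order methods converge and generalize. In particular, it was unclear whether the proximal update is only easier to analyze, or whether its guarantees are impossible for the others.

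**Our contributions.** We answer this question for every method that combines finitely many task gradients with fixed coefficients. We ask only that a method reach its own goal, namely a point where its mean meta-update is small. Write $\kappa=\alpha L$.

First, we attach to each method an index $p$, computed from its coefficients. The meta-update is always a gradient if and only if $p=\infty$. Among methods that query gradients one after another, only joint training has this property.

Second, we show that $\kappa^pG$ is, up to constants, the best accuracy attainable at dimension-free cost. The barrier is both computational and statistical, and it applies to all algorithms.

Third, on convex tasks a method is tractable at every accuracy exactly when it is proximal or gives positive weight to every gradient it uses. The table lists the main cases.

| Method | Index $p$ | Non-convex threshold | Convex tasks |
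|---|---|---|---|
| FOMAML, one or more inner steps | $2$ | $\Theta(\kappa^2G)$ | hard |
| Reptile, two or more inner steps | $2$ | $\Theta(\kappa^2G)$ | tractable |
| $m\ge2$ gradient steps of size $1/\lambda$ on the proximal problem | $m$ | $\Theta(\kappa^mG)$ | hard |
| Meta-MinibatchProx | $\infty$ | none | tractable |

Here "hard" means hard below a positive accuracy that does not depend on the dimension.

## 2 Related Work

**First-order meta-learning.** Nichol et al. [2] compared Reptile and FOMAML with MAML by Taylor expansion. Fallah et al. [4] proved that FOMAML finds stationary points of the MAML objective up to an error proportional to $\alpha$. Beikmohammadi et al. [5] exhibited such an error at first-order fixed points. These works measure the bias relative to MAML, whereas we ask whether the fixed points can be found.

Mishchenko et al. [6] analyzed FOMAML and its fixed-point refinements as inexact SGD on Moreau envelopes. Their approximation bounds underlie the positive side of our threshold for those particular methods.

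**Local update methods.** Reptile has the same update as federated averaging. On quadratic tasks such methods descend a surrogate loss [7], and on convex tasks they can be analyzed as averaged fixed-point iterations [8]. The closest work to ours is by Charles and Rush [9], who showed that the update can be non-conservative and can cycle. Cycling of one iteration does not prevent other algorithms from finding its fixed points. To our knowledge, neither the classification nor the matching lower bounds below were known.

**Numerical integration and fixed-point complexity.** Our methods have the form of Runge–Kutta schemes. The merging of stages follows Hundsdorfer and Spijker [10]. Our symmetry condition is an analogue of the symplecticity condition [11], and our argument for positive weights follows algebraic stability [12].

The hidden path in our lower bound is a smooth version of the constructions of Hirsch et al. [13] and Rubinstein [14]. Encoding a fixed-point problem through a term linear in a second variable appears in [15]. Random subsets of an exponentially large code were used for statistical lower bounds in [16].

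## 3 Meta-Learning via First-Order Schemes

We first define the methods and their index. We then give the optimization results, followed by the statistical one.

### 3.1 Meta-Problem Formulation

A task is represented by its loss $f:\mathbb R^d\to\mathbb R$, which is $G$-Lipschitz and $L$-smooth. As in [3], the same loss is used for adaptation and for the meta-update.

**Definition 1** (Scheme). *A scheme with $m$ stages is a pair $A\in\mathbb R^{m\times m}$, $b\in\mathbb R^m$ with $\sum_ib_i=1$. For a step size $\alpha>0$, its stage points $v_i$ and meta-update $V_f$ are given by*
$$v_i=w-\alpha\sum_{j=1}^m a_{ij}g_j,\qquad g_i=\nabla f(v_i),\qquad V_f(w)=\sum_{i=1}^m b_ig_i. \tag{1}$$
*The scheme is explicit if $A$ is strictly lower triangular.*

Joint training is $A=0$. The choice $a_{ij}=\mathbf 1\{j<i\}$ gives FOMAML when $b=(0,\dots,0,1)$ and Reptile when $b_i=1/m$. Meta-MinibatchProx is $A=(1)$, $b=(1)$ with $\alpha=1/\lambda$. Inner loops with momentum or extrapolation are also schemes.

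Throughout, $c$ and $C$ denote positive constants that depend only on the scheme. We assume that $\kappa=\alpha L$ is below such a constant, so that (1) has a unique solution.

For a task distribution $\mathcal T$, put $F=\mathbb E_{f\sim\mathcal T}f$ and $V=\mathbb E_{f\sim\mathcal T}V_f$. A point with $\|V(w)\|\le\epsilon$ is an *$\epsilon$-rest point*. Meta-training starts at $w^0=0$, draws $B$ fresh tasks in each iteration, and sets
$$w^{s+1}=w^s-\frac\eta B\sum_{l=1}^BV_{f_{s,l}}(w^s). \tag{2}$$

To define the index, write $a(i,J)=\sum_{j\in J}a_{ij}$ and $b(I)=\sum_{i\in I}b_i$. Let $P_0$ be the partition of the stages with a single class. Two stages $i,j$ share a class of $P_{t+1}$ if $a(i,J)=a(j,J)$ for every $J\in P_t$. By induction $P_{t+1}$ refines $P_t$, so the sequence stabilizes at $P_\infty=P_{m-1}$. Set
$$\beta(I,J)=\sum_{i\in I,\,j\in J}b_ia_{ij}.$$

**Definition 2** (Index, proximal and positive schemes). *The index of a scheme is*
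$$p=1+\min\{t:\ \beta(I,J)\ne\beta(J,I)\text{ for some }I,J\in P_t\},$$
*with $p=\infty$ if no such $t$ exists. The scheme is proximal if $p=\infty$. It is positive if $b(I)\ge0$ for all $I\in P_\infty$, and $a(i,J)=0$ whenever $I,J\in P_\infty$, $i\in I$ and $b(I)>0=b(J)$.*

Stages in one class of $P_\infty$ always coincide (Lemma 1), so they can be merged. After merging, proximal means $b_ia_{ij}=b_ja_{ji}$. If the merged $A$ is invertible, then $\Omega=\mathrm{diag}(b)A^{-1}$ is symmetric, and the stage points form a stationary point of
$$\sum_ib_if(v_i)+\frac1{2\alpha}\sum_{i,j}\Omega_{ij}\langle v_i-w,v_j-w\rangle .$$
This is the proximal problem of [3] for several coupled copies of the model, which explains the name.

**Theorem 1.** *(1) The update $V_f$ is a gradient field for every task in every dimension if and only if the scheme is proximal.*

*(2) An explicit scheme with $m$ stages either satisfies $V_f=\nabla f$ for all $f$, or has $p\le m$. For $m\geq2$, equality is attained by $m$ gradient steps of size $1/\lambda$ on the proximal problem. FOMAML and Reptile with $m\ge2$ stages have $p=2$.*

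The proof is in Appendix A.2. Part (1) is a converse to Lemma 1 of [3]. Part (2) says that iterating on the proximal problem gives the largest index available from $m$ gradient calls with adaptation.

### 3.2 Stochastic Meta-Optimization and Its Limit

We begin with what iteration (2) achieves, using the convention $\kappa^\infty=0$.

**Theorem 2.** *Run (2) for $S$ iterations with $\eta=c/L$, and choose $\hat w$ uniformly from $w^0,\dots,w^{S-1}$.*

*(1) Non-convex setting. If $F(0)-\inf F\le\Delta$, then*
$$\mathbb E\|V(\hat w)\|^2\le C\Big(\frac{L\Delta+\kappa G^2}{S}+\frac{G^2}B+\kappa^{2p}G^2\Big).$$

*(2) Convex setting. If the scheme is positive, the tasks are convex, and $V$ has a zero of norm at most $R$, then*
$$\mathbb E\|V(\hat w)\|^2\le C\Big(\frac{L^2R^2}{S}+\frac{G^2}B\Big).$$

The proof is in Appendix A.3. Call $\mathcal T$ *regular* if $F(0)-\inf F\le G^2/L$ and $V$ has an exact zero of norm at most $G/L$. On regular distributions, every accuracy $\epsilon\in[C\kappa^pG,\,G]$ is reached with $O((G/\epsilon)^4)$ tasks, in any dimension.

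The next theorem shows that no algorithm can remove the term $\kappa^pG$. A *local query* at $w$ reveals the task losses in an arbitrarily small neighborhood of $w$. In particular, it gives their values and all their existing derivatives.

**Theorem 3.** *Let the scheme be non-proximal and let $d\ge C$. For every randomized algorithm making at most $e^{cd}$ local queries, there is a regular $\mathcal T$ on which it finds an $\epsilon_*$-rest point with probability at most $e^{-cd}$. This holds in each of the following cases.*

*(1) Non-convex setting. The distribution $\mathcal T$ is supported on four tasks, and $\epsilon_*=c\,\kappa^pG$.*

*(2) Convex setting. The scheme is not positive, and $\mathcal T$ is supported on a bounded number of convex tasks. The ratio $\epsilon_*/G>0$ depends only on the scheme and on $\kappa$.*

The proof is in Appendix B.2. Theorems 2(1) and 3(1) match up to a constant factor for every scheme, and the two theorems together settle the convex case. Since the hard distributions are regular, an exact rest point exists close to the initialization. The difficulty lies in finding it.

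### 3.3 Statistical Justification: Necessity of Proximal Update

We now remove all limits on computation and ask how many training tasks are needed. The learner receives the entire loss function of each sampled task.

**Theorem 4.** *Take the scheme, $d$ and $\epsilon_*$ as in either case of Theorem 3. For every learner given $n\le cd$ independent tasks, there is a regular, finitely supported $\mathcal T$ on which it outputs an $\epsilon_*$-rest point with probability at most $e^{-cd}$. In case (2), all tasks are convex.*

The proof is in Appendix B.2. Thus the number of tasks stops being dimension-free at the same accuracy at which the number of queries becomes exponential. A proximal scheme has neither transition. More samples within each task cannot help, because the learner already knows each training loss exactly.

## 4 Conclusion

Among first-order schemes, the gradient property found by Zhou et al. is necessary for dimension-free convergence at all accuracies on non-convex tasks. Every other scheme meets a computational and statistical barrier at accuracy $\Theta((\alpha L)^pG)$. Convexity removes the barrier for Reptile but not for FOMAML.

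These are worst-case statements about rest points, and they do not compare the test risks of the methods. The constants may depend on the number of inner steps. Nonlinear inner optimizers such as Adam are not covered.

## A Proof of the Classification and Upper Bounds

### A.1 Auxiliary Lemmas

**Lemma 1.** *System (1) has a unique solution, and each $v_i$ is $2$-Lipschitz in $w$. Moreover,*
$$\|V_f(w)-\nabla f(w)\|\le C\kappa\|\nabla f(w)\|. \tag{3}$$
*If $i,j$ share a class of $P_t$ with $t\le m$, then $\|g_i-g_j\|\le C\kappa^{t+1}G$. If they share a class of $P_\infty$, then $v_i=v_j$.*

*Proof.* For small $\kappa$, the right side of (1) is a $\frac12$-contraction in the norm $\max_i\|v_i\|$. This gives uniqueness and the Lipschitz bound. It also gives $\|v_i-w\|\le C\alpha\|\nabla f(w)\|$, which implies (3) and the case $t=0$.

Let $D_t$ be the largest distance between two gradients in one class of $P_t$, and let $g_J$ be one gradient from the class $J$. If $i,j$ share a class of $P_{t+1}$, then
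$$v_i-v_j=-\alpha\sum_{J\in P_t}\sum_{l\in J}(a_{il}-a_{jl})(g_l-g_J).$$
Hence $D_{t+1}\le C\kappa D_t$. For the stable partition this forces $D_\infty=0$, and the same identity then gives $v_i=v_j$. ∎

**Lemma 2.** *There is a function $\phi_f$ with $|\phi_f-f|\le C\alpha G^2$ such that, for all $w$ and $h$,*
$$\Big|\phi_f(w+h)-\phi_f(w)-\int_0^1\langle V_f(w+\tau h),h\rangle\,d\tau\Big|\le C\kappa^pG\|h\|.$$

*Proof.* Use the partition $P_{p-2}$, or $P_\infty$ if $p=\infty$. The function $\beta$ is symmetric on this partition. Let $\hat g_i$ be the gradient at the first stage of the class of $i$, and let $e=g-\hat g$. Lemma 1 gives $\|e_i\|\le C\kappa^{p-1}G$. Define
$$\mathsf B(g,g')=\sum_{i,j}b_ia_{ij}\langle g_i,g'_j\rangle,\qquad \phi_f=\sum_ib_if(v_i)+\frac\alpha2\mathsf B(\hat g,\hat g)+\alpha\mathsf B(\hat g,e).$$
The bound on $\phi_f-f$ follows from $\sum_ib_i=1$ and $\|v_i-w\|\le C\alpha G$.

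All these quantities are Lipschitz along the segment, so they are differentiable for almost every $\tau$. From $h=\dot v_i+\alpha\sum_ja_{ij}\dot g_j$ we obtain
$$\langle V_f,h\rangle=\frac d{d\tau}\sum_ib_if(v_i)+\alpha\mathsf B(g,\dot g).$$
Symmetry of $\beta$ gives $\mathsf B(\hat g,\dot{\hat g})=\frac12\frac d{d\tau}\mathsf B(\hat g,\hat g)$. Therefore
$$\langle V_f,h\rangle-\dot\phi_f=\alpha\mathsf B(e,\dot g)-\alpha\mathsf B(\dot{\hat g},e).$$
Since $\|\dot g_i\|\le2L\|h\|$, the right side is at most $C\kappa^pG\|h\|$ in absolute value. Integrating proves the claim. ∎

### A.2 Proof of Theorem 1

*Proof.* (1) If $p=\infty$, Lemma 2 gives $V_f=\nabla\phi_f$. If $p<\infty$, the task $f_1$ in Lemma 5 below has an update with a non-symmetric Jacobian. The rescaling at the end of Appendix B.2 transfers this example to any $G$ and $L$.

(2) A finite index is at most $m$, because $P_{m-1}=P_\infty$. Suppose that an explicit scheme is proximal, and order the classes of $P_\infty$ by their first stages. The merged matrix is then strictly lower triangular, as one sees by computing each row at the first stage of its class. Thus $\beta$ is both strictly triangular and symmetric, so it vanishes. Every merged stage of nonzero weight therefore equals $w$, and $V_f=\nabla f$.

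Gradient steps of size $\alpha=1/\lambda$ on the proximal problem give $v_1=w$ and $v_{i+1}=w-\alpha g_i$. The update is $\lambda(w-v_{m+1})=g_m$. Here $P_t$ consists of $\{1\},\dots,\{t\}$ and $\{t+1,\dots,m\}$. The only nonzero product is $b_ma_{m,m-1}$, so symmetry first fails at $t=m-1$.

For FOMAML and Reptile, the row sums of $A$ are distinct. Hence $P_1$ consists of singletons. Since $b_ma_{m1}\neq0=b_1a_{1m}$, we get $p=2$. ∎

### A.3 Proof of Theorem 2

*Proof.* Let $\hat V$ be the minibatch average in (2). Conditionally on $w^s$, it has mean $V(w^s)$, and
$$\mathbb E\|\hat V\|^2\le\|V(w^s)\|^2+CG^2/B.$$

(1) Put $\phi=\mathbb E_f\phi_f$ and $\epsilon_0=C\kappa^pG$. The field $V$ is $CL$-Lipschitz, so Lemma 2 gives
$$\phi(w^{s+1})\le\phi(w^s)-\eta\langle V(w^s),\hat V\rangle+\eta\epsilon_0\|\hat V\|+CL\eta^2\|\hat V\|^2 .$$
Use $\epsilon_0\|\hat V\|\le\epsilon_0^2+\|\hat V\|^2/4$ and $CL\eta\le1/4$. Taking conditional expectations,
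$$\mathbb E\phi(w^{s+1})\le\phi(w^s)-\tfrac\eta2\|V(w^s)\|^2+\eta\epsilon_0^2+C\eta G^2/B .$$
Now sum over $s$ and use $\phi(0)-\inf\phi\le\Delta+C\alpha G^2$.

(2) Merge the stages and discard those of weight zero. By positivity, this does not affect the remaining stages. Mark the quantities at a second point $w'$ by primes. Gradients of convex $L$-smooth functions are $1/L$-cocoercive, so
$$\begin{aligned}\langle V_f(w)-V_f(w'),w-w'\rangle&=\sum_ib_i\langle g_i-g_i',v_i-v_i'\rangle+\alpha\mathsf B(g-g',g-g')\\&\ge\frac{\min_ib_i-C\kappa}{L}\sum_i\|g_i-g_i'\|^2\ \ge\ \eta\|V_f(w)-V_f(w')\|^2 .\end{aligned}$$
By Jensen's inequality, the same bound holds for $V$. If $V(w^*)=0$, it follows that
$$\mathbb E\|w^{s+1}-w^*\|^2\le\|w^s-w^*\|^2-\eta^2\|V(w^s)\|^2+C\eta^2G^2/B.$$
Summing over $s$ completes the proof. ∎

## B Proof of the Lower Bounds

Lemma 3 constructs a field whose zeros are hard to find. Lemma 4 encodes it as a gradient plus one non-symmetric linear term. Lemmas 5 and 6 make the scheme produce that term.

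Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $\mathrm{hub}(u)$ equal $\|u\|^2/2$ for $\|u\|\le3$ and $3\|u\|-9/2$ otherwise. Derivatives are measured in operator norm. Until the final rescaling, all tasks are $C$-Lipschitz and $C$-smooth with $C$ independent of $\alpha$, and $\alpha$ is sufficiently small.

### B.1 Auxiliary Lemmas

**Lemma 3.** *There are universal constants $c_0,C_0>0$ with the following property. For all large $N$, there are an integer $Q\ge e^{c_0N}$ and a random family of maps $k_\sigma:\mathbb R^N\to\mathbb R^N$, $\sigma\in\{0,1\}^{Q-1}$, with average $k$, such that:*

*(a) Each $k_\sigma$ has first and second derivatives bounded by $C_0$, and $k_\sigma(x)=-x$ for $\|x\|\ge1/4$.*

*(b) An algorithm making fewer than $Q$ local queries to $k$ finds a point with $\|k(x)\|<c_0$ with probability at most $40/Q$.*

*(c) A learner given the maps $k_\sigma$ for $n$ independent uniform indices, without the indices themselves, finds such a point with probability at most $2^{n+1}/Q$.*

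*Proof.* We construct the maps with $12$ in place of $1/4$. Replacing $k_\sigma(x)$ by $k_\sigma(48x)/48$ then gives the statement. All constants in this proof are universal.

*The curve.* Fix a unit vector $e$ and a code of $Q^3$ unit vectors in $e^\perp$ whose pairwise inner products are at most $1/100$ in absolute value. Random unit vectors give such a code with $Q=e^{\Omega(N)}$. Draw $q_1,\dots,q_{20Q}$ from the code without replacement, and put $q_j=0$ for $j\le0$. Block $l$ consists of the $q_j$ with $20(l-1)<j\le20l$.

Let $\varphi$ be the centered quartic B-spline. It is $C^3$, nonnegative and supported on $[-\frac52,\frac52]$. It satisfies $\sum_j\varphi(\tau-j)=1$ and $\sum_jj\varphi(\tau-j)=\tau$, and nondecreasing coefficients give a nondecreasing spline. Define
$$\Gamma(\tau)=\sum_j\varphi(\tau-j)\big[(10+\min\{j,0\})e+q_j\big],\qquad -20\le\tau\le20Q-2 .$$
For $\tau\le-2$ we have $\Gamma(\tau)=(10+\tau)e$, so the curve passes through the origin. For $\tau\ge-2$ we have $\langle\Gamma,e\rangle\ge8$ and $\langle\Gamma',e\rangle\ge0$. Also $\|\Gamma\|\le11$, and the first three derivatives of $\Gamma$ are bounded.

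We claim that
$$\|\Gamma(\tau)-\Gamma(\tau')\|\ge c\min\{1,|\tau-\tau'|\}. \tag{4}$$
Any ten codewords have Gram matrix at least $0.9I$. So the left side of (4) controls the change in $\sum_j\min\{j,0\}\varphi(\tau-j)$ and in each coefficient $\varphi(\tau-j)$ with $j\ge1$. Let $\tau'<\tau$.

- If $\tau\le10$, then (4) follows from $\tau=\sum_jj\varphi(\tau-j)$.
- If $\tau>10$ and $\tau-\tau'\le5$, use the same identity with the weights $j-\lfloor\tau\rfloor$.
- Otherwise, some coefficient changes by at least $1/5$.

In particular, (4) gives $\|\Gamma'\|\ge c$.

Fix a small constant $\rho$, and call the open $\rho$-neighborhood of the curve the tube. For $x$ in the tube, (4) confines the parameters with $\|x-\Gamma(\tau)\|<\rho$ to an interval of length $C\rho$. On that interval, the second derivative of $\frac12\|x-\Gamma\|^2$ is $\|\Gamma'\|^2-\langle x-\Gamma,\Gamma''\rangle\ge c$. Hence the nearest parameter $\tau(x)$ is unique. Where it is not an endpoint, the implicit function theorem shows that it is $C^2$ with bounded first and second derivatives. There the vector $h=x-\Gamma(\tau(x))$ is orthogonal to $\Gamma'$.

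*The maps.* Put $\sigma_Q=0$. Let the mask $\mu_\sigma(\tau)$ vanish for $\tau\le-13$ and rise smoothly to $1$ on $[-13,-12]$. For $\tau\ge-12$, let
$$\mu_\sigma(\tau)=1+\sum_{l=1}^Q(2\sigma_l-1)\,\chi(|\tau-20l|/4).$$
Set $k_\sigma(x)=-x$ outside the tube. Inside it, with $\tau=\tau(x)$, set
$$k_\sigma(x)=-x+\mu_\sigma(\tau)\,\chi(4\|h\|/\rho)\,\big[\Gamma(\tau)+\gamma\,\Gamma'(\tau)\big],\qquad\gamma=2\chi(8\|h\|/\rho)-1 .$$
The mask vanishes near both endpoints, so (a) holds.

*The zeros.* The mean mask $\bar\mu$ lies in $[0,1]$ and equals $1$ on $[-12,20Q-8]$. Outside the tube, $\|k(x)\|=\|x\|\ge\rho$. Inside it,
$$k=-(1-\theta)\Gamma+\theta\gamma\Gamma'-h,\qquad\theta=\bar\mu\,\chi(4\|h\|/\rho).$$
We check that $\|k\|\ge c$ whenever $\tau\le20Q-8$.

- If $\tau\le-13$, then $\|k\|=\|x\|\ge2$.
- If $-13<\tau\le-2$, the component of $k$ in $e^\perp$ is $-h$. When $\|h\|\le\rho/8$, we have $\gamma=1$ and $\theta=\bar\mu$, so $\langle k,e\rangle\ge1$.
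- If $\tau>-2$ and $\|h\|\le\rho/4$, then $k=\gamma\Gamma'-h$ is an orthogonal sum. Either $\gamma=1$ or $\|h\|\ge\rho/8$.
- If $\tau>-2$ and $\|h\|>\rho/4$, then $\gamma=-1$. The vector $(1-\theta)\Gamma+\theta\Gamma'$ has norm at least $\max\{8(1-\theta),\,c\theta-11(1-\theta)\}$. This exceeds $2\rho$ when $\rho$ is small.

Let $\mathrm{dec}(x)$ be the codeword with the largest inner product with $x$, with ties broken in a fixed way. Suppose that $x$ is in the tube and $\tau(x)\ge3$. One of the codewords contributing to $\Gamma(\tau(x))$ has inner product at least $0.19-\rho$ with $x$. Every non-contributing codeword has inner product at most $0.01+\rho$. Thus $\mathrm{dec}(x)=q_j$ for some $j$ with $|j-\tau(x)|<3$. Consequently, for small $c_0$,
$$\|k(x)\|<c_0\quad\Longrightarrow\quad\mathrm{dec}(x)\text{ belongs to block }Q. \tag{5}$$

*Proof of (b).* Fix the randomness of the algorithm and count its output as a query. Simulate it by answering query $i$ with the curve cut off at $\tau=6i-2$. This answer depends only on $q_1,\dots,q_{6i}$.

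Simulated query $i$ therefore depends only on $q_1,\dots,q_{6i-6}$. It decodes to some $q_j$ with $j>6i-6$ with probability at most $20Q/(Q^3-20Q)\le40/Q^2$. If it does not, then it lies outside the tube or has $\tau(x)<6i-3$. In both cases the simulated answer is correct.

So with probability at least $1-40/Q$, the simulation equals the true run and no query decodes to block $Q$. Now apply (5).

*Proof of (c).* Call $l<Q$ a cut if $\sigma_l=0$ in all $n$ samples. The number $K$ of cuts is binomial with parameters $Q-1$ and $2^{-n}$. The cuts divide the blocks into $K+1$ runs. Each run ends with a block whose $n$ bits are all zero, including the last run, since $\sigma_Q=0$.

Permute the last $K$ runs, carrying along their codewords and bits. This preserves the joint distribution. It also leaves every observed map unchanged. Indeed, all masks vanish within parameter distance $4$ of a cut, and only the part of the curve within distance $3$ involves both adjacent runs. The contribution of each run to $k_\sigma(x)+x$ therefore does not depend on its position.

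The decoded output of the learner belongs to at most one run. Given $K\ge1$, it belongs to the last run with probability at most $1/K$. By (5), the success probability is at most $\mathbb E\frac2{K+1}\le2^{n+1}/Q$. ∎

From now on, write $w=(z,u)$ and $u=(x,y)\in\mathbb R^N\times\mathbb R^N$, where $z$ collects auxiliary coordinates. Put
$$\delta=\frac1{100(1+C_0)},\qquad\xi=\frac{\delta\min\{1,c_0\}}{100}.$$

**Lemma 4.** *Let $\|w\|\le1$ and $\langle\pi,z\rangle\ge0$. Let $\nu\ge0$, with $\nu=0$ if $\|w\|\le1/2$. If*
$$\big\|\big(\pi+\nu z,\ \ y+\delta Dk(x)^\top y+\nu x,\ \ \delta k(x)+\nu y\big)\big\|\le\xi, \tag{6}$$
*then $\|k(x)\|<c_0$.*

*Proof.* If $\nu=0$, the third component gives the claim. Suppose $\nu>0$. Then one of $\|x\|,\|y\|,\|z\|$ is at least $1/4$. The second component gives $\|y+\nu x\|\le\xi+\|y\|/4$, and hence
$$\tfrac34\|y\|\le\nu\|x\|+\xi,\qquad\|y+\nu x\|\le\tfrac13\nu\|x\|+\tfrac43\xi .$$

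If $\|x\|\ge1/4$, then $k(x)=-x$. The third component then has norm at least
$$(\delta+\nu^2)\|x\|-\nu\|y+\nu x\|\ge\tfrac\delta4+\tfrac{\nu^2}6-\tfrac43\nu\xi\ge\tfrac\delta4-3\xi^2>\xi .$$
If $\|y\|\ge1/4$, then $\nu\ge1/8$. Since $\|k(x)\|\le1+C_0$, the third component has norm at least $\frac1{32}-\frac1{100}>\xi$.

Both cases contradict (6), so $\|z\|\ge1/4$. The first component now gives $\nu\le4\xi$, and the third gives $\delta\|k(x)\|\le5\xi<\delta c_0$. ∎

By Lemma 3(a), there is a universal constant $\Lambda_0$ such that
$$\Phi_\sigma(u)=\chi(\|u\|)\langle y,k_\sigma(x)\rangle+\Lambda_0\,\mathrm{hub}(u)$$
is convex, $C$-Lipschitz and $C$-smooth for every $\sigma$. Let
$$E=\begin{pmatrix}0&1\\0&0\end{pmatrix}-\delta\Lambda_0I .$$
Small matrices act blockwise on vectors with $N$-dimensional blocks. For example, $Eu=(y,0)-\delta\Lambda_0u$.

For $\omega,r\in(0,1]$, an *$(\omega,r)$-coupling* is a finite mixture of $C$-Lipschitz, $C$-smooth tasks with the following property. On $\|w\|\le r$, its mean update is within $\xi\omega r/3$ of $(\pi(z),\omega Eu)$, where $\pi(0)=0$ and $\langle\pi(z),z\rangle\ge0$.

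Both constructions below assign a symmetric matrix $H_I$ to each class $I$ of a partition. Write $H_i=H_I$ for $i\in I$, and define $M(H)$ by
$$u_i=u-\alpha\sum_ja_{ij}H_ju_j,\qquad M(H)u=\sum_ib_iH_iu_i .$$
For bounded matrices $H_I$, a Neumann series gives
$$M(H)=\sum_Ib(I)H_I-\alpha\sum_{I,J}\beta(I,J)H_IH_J+O(\alpha^2). \tag{7}$$
Suppose that $\beta(I,J)\ne\beta(J,I)$. Take $H_I=(1,0)^\top(1,0)$ and $H_J=(1,\pm1)^\top(1,\pm1)$, and let all other matrices be zero. For a suitable sign, (7) gives
$$c\alpha\le M(H)_{12}-M(H)_{21}\le C\alpha . \tag{8}$$

**Lemma 5.** *If $p<\infty$, there is an $(\omega,r)$-coupling of two tasks with $\omega\ge c\alpha$, $r=c\alpha^{p-1}$ and $\dim z\le C$.*

*Proof.* Let $t=p-1$. Give the $z$-space an orthonormal basis $e_{s,I}$, where $0\le s<t$ and $I\in P_s$. Write $[i]_s$ for the class of $i$ in $P_s$, and set
$$\gamma_i=\sum_{s<t}\alpha^se_{s,[i]_s},\qquad\zeta_i=-\alpha\sum_ja_{ij}\gamma_j=-\sum_{s<t}\alpha^{s+1}\sum_{J\in P_s}a(i,J)\,e_{s,J}.$$
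Let $1\le s\le t$. If $i,j$ share a class of $P_s$, their terms of index below $s$ agree, so $\|\zeta_i-\zeta_j\|\le C\alpha^{s+1}$. Otherwise their terms of index $s-1$ differ, so $\|\zeta_i-\zeta_j\|\ge c_1\alpha^s$ for a constant $c_1>0$.

For each class $I$, choose one of its points $\zeta_I$, viewed as the point $(\zeta_I,0)$. For $I\in P_s$, put
$$\chi_{s,I}(w)=\chi\Big(\frac{8\|w-\zeta_I\|}{c_1\alpha^s}\Big).$$
Choose $H$ on $P_t$ as in (8), and define
$$f_1(w)=\langle e_{0,[1]_0},z\rangle+\sum_{s=1}^{t-1}\sum_{I\in P_s}\chi_{s,I}(w)\,\alpha^s\langle e_{s,I},z-\zeta_I\rangle+\frac12\sum_{I\in P_t}\chi_{t,I}(w)\langle u,H_Iu\rangle .$$
Each cutoff term at level $s$ has size $O(\alpha^{2s})$ and varies on the scale $\alpha^s$. Thus $f_1$ is $C$-Lipschitz and $C$-smooth, independently of $N$.

Within distance $c_1\alpha^t/16$ of $\zeta_i$, we have $\chi_{s,I}=\mathbf 1\{i\in I\}$ for all $s$ and $I$. There $\nabla f_1(w)=(\gamma_i,H_iu)$. Put $r=c_1\alpha^t/32$. For $\|w\|\le r$ we have $\|u_i\|\le2\|u\|$, so the points $(z+\zeta_i,u_i)$ solve (1). By uniqueness,
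$$V_{f_1}(w)=(\bar\gamma,\ M(H)u),\qquad\bar\gamma=\sum_ib_i\gamma_i .$$

It remains to cancel the constant term and correct the symmetric part. Put $2\omega=M(H)_{12}-M(H)_{21}$, so that $W=2\omega E-M(H)$ is symmetric. Let
$$H_0=W+\alpha(b^\top A\mathbf 1)W^2,\qquad f_2(w)=-\langle\bar\gamma,z\rangle+\tfrac12\chi(\|u\|)\langle u,H_0u\rangle .$$
By (7) with a single class, $V_{f_2}(w)=(-\bar\gamma,Wu)+O(\alpha^2r)$ on the ball. The average of the two updates is $(0,\omega Eu)+O(\alpha^2r)$. By (8), the error is at most $\xi\omega r/3$ for small $\alpha$. ∎

**Lemma 6.** *If the scheme is neither proximal nor positive, there is an $(\omega,r)$-coupling of boundedly many convex tasks. Here $\dim z=N+1$, and $\omega,r$ depend only on the scheme and $\alpha$.*

*Proof.* We work with $P_\infty$ and with $3\times3$ matrices $0\preceq H_I\preceq2I$.

*Step 1: the matrices.* Let $\mathcal K$ be the convex cone generated by the lower right $2\times2$ blocks of the matrices $M(H)$. It is invariant under orthogonal conjugation. Taking all $H_I=qq^\top$ for a unit vector $q$ makes $M(H)$ a positive multiple of $qq^\top$. Hence $\mathcal K$ contains every positive semidefinite matrix.

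Next, $\mathcal K$ contains a matrix of negative trace. If some $b(I)<0$, take $H_I=e_2e_2^\top$, let the other matrices be zero, and use (7).

Otherwise, since the scheme is not positive, there are classes with $b(I)>0=b(J)$ and $a:=a(i,J)\ne0$ for $i\in I$. Take
$$H_I=qq^\top,\qquad q=e_1+\tfrac{\alpha a}2e_2,\qquad H_J=(e_1+e_2)(e_1+e_2)^\top,$$
and let the other matrices be zero. For the input $u=e_2$, the stage equation gives $\langle q,u_i\rangle=-\alpha a/2+O(\alpha^2)$ for $i\in I$. Stages in one class coincide and $b(J)=0$, so
$$M(H)_{22}=-b(I)\alpha^2a^2/4+O(\alpha^3)<0,\qquad M(H)_{33}=0 .$$

Averaging over conjugations by signed permutations shows that $-I\in\mathcal K$. So $\mathcal K$ contains all symmetric matrices. By (8) and a reflection, it also contains skew parts of both signs. It therefore contains every $2\times2$ matrix, and in particular $E$.

Averaging over the sign of $e_1$ removes the off-diagonal blocks of the corresponding $3\times3$ matrix. Adding a multiple of $e_1e_1^\top$ makes its first entry nonnegative. Thus, for some $D\ge0$, the matrix $\mathrm{diag}(D,E)$ is a nonnegative combination of boundedly many matrices $M(H)$.

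*Step 2: separating the stages.* On $\mathbb R$, consider $f_0=\mathrm{hub}+h$, where $h$ is smooth and supported in $(-2,2)$, with $\sup|h'|$ and $\sup|h''|$ strictly below a small constant $c$. The stage points at input $0$ lie in $(-1,1)$. Also $V_{f_0}'=\sum_ib_if_0''(v_i)v_i'>0$ near $0$. Choose $h$ to maximize the number of distinct stage points at input $0$.

Let $U\subset\mathbb R^m$ consist of the vectors that are constant on groups of coinciding stages. For $\gamma\in U$, perturb $h$ in a direction whose derivative at $v_i$ is $\gamma_i$. Distinct stages stay distinct, so by maximality coinciding stages stay together. The resulting velocity $\dot v$ therefore lies in $U$, and it satisfies
$$\dot v=-\alpha A\big(\gamma+\mathrm{diag}(f_0''(v_i))\,\dot v\big).$$
The linear map $\gamma\mapsto\gamma+\mathrm{diag}(f_0''(v_i))\dot v$ sends $U$ to $U$ and is within $O(\alpha)$ of the identity. It is onto, so $AU\subset U$.

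By induction on $t$, coinciding stages share a class of every $P_t$. Together with Lemma 1, this shows that the classes of $P_\infty$ correspond exactly to the distinct stage points. Choose smooth functions $\lambda_I:\mathbb R\to[0,1]$ with disjoint supports in $(-2,2)$, each equal to $1$ near the point of its class.

*Step 3: convex tasks.* Suppose that $\mu I\preceq H_I\preceq3I$ for some $\mu>0$. Let $\psi$ be smooth and convex on $[0,\infty)$, with $\psi'=-1$ near $0$ and $\psi=0$ on $[1,\infty)$. For $z_0\in\mathbb R$ and $\tilde u\in\mathbb R^{3N}$, put
$$f(z_0,\tilde u)=f_0(z_0)+4\,\mathrm{hub}(\tilde u)+\varrho^2\sum_I\lambda_I(z_0)\,\psi\Big(\frac{\langle\tilde u,(4I-H_I)\tilde u\rangle}{2\varrho^2}\Big).$$
The last sum vanishes unless $\|\tilde u\|\le\sqrt2\varrho$. On its support, the Hessian in $\tilde u$ lies between $\mu I$ and $CI$, because $-1\le\psi'\le0$ and $\psi''\ge0$. The contributions of the sum to the other Hessian blocks tend to zero with $\varrho$, uniformly in $N$. Since $f_0''\ge1/2$ there, $f$ is convex, $C$-smooth and $C$-Lipschitz for small $\varrho$.

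Near the stage point of class $I$, the function $f$ equals $f_0(z_0)+\frac12\langle\tilde u,H_I\tilde u\rangle$ plus a constant. Thus
$$V_f(z_0,\tilde u)=\big(V_{f_0}(z_0),\ M(H)\tilde u\big)$$
on a ball whose radius does not depend on $N$.

Now take the families from Step 1, normalize their weights, and replace each $H_I$ by $H_I+\mu I$. Mix the resulting distribution equally with the linear task $-V_{f_0}(0)z_0$. If necessary, also mix in the zero task so that $\omega\le1$. Let $z$ consist of $z_0$ and the first block of $\tilde u$. By continuity of $M(H)$, a sufficiently small $\mu$ gives the required coupling. ∎

### B.2 Proof of Theorems 3 and 4

*Proof.* Take the coupling of Lemma 5 in case (1), and that of Lemma 6 in case (2). Choose $N=\lfloor d/4\rfloor$ and add unused coordinates to $z$ to reach dimension $d$. Let $\mathcal T$ give weight $1/3$ to each of the following three components.

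1. The coupling.
2. A confining task, which is the convex radial function with radial derivative $\Lambda\min\{1,(\|w\|-r/2)_+\}$.
3. A hidden task $\omega\delta r^2\Phi_\sigma(u/r)$. For Theorem 4, $\sigma$ is uniform. For Theorem 3, we use the single task obtained by replacing $k_\sigma$ with $k$.

*Outside the ball.* By Lemma 1, the sum of the mean updates of components 1 and 3 is bounded by $C$ and is $C$-Lipschitz. Its norm at the origin is at most $Cr$. For $\|w\|\ge r$, its norm is therefore at most $C\min\{1,\|w\|\}$.

By rotational symmetry, the update of the confining task is a multiple of $w$. Apply (3) with $\alpha\Lambda$ small. The multiple is then nonnegative and vanishes for $\|w\|\le r/2$. For $\|w\|\ge r$, the update has norm at least $\frac\Lambda4\min\{1,\|w\|\}$. Choosing the constant $\Lambda$ large gives
$$\big\langle V(w),\,w/\|w\|\big\rangle\ge r/3\qquad\text{for }\|w\|\ge r. \tag{9}$$

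By Brouwer's theorem, $V$ has a zero in the ball of radius $r$. For large $\Lambda$, the mean loss $F$ also increases radially outside the ball of radius $2$. Hence $F(0)-\inf F\le C$.

*Inside the ball.* Suppose that $\|V(w)\|\le\xi\omega r/9$. Then $\|w\|<r$ by (9). The hidden tasks are $C\omega$-smooth and $C\omega r$-Lipschitz. By (3), their updates differ from their gradients by at most $C\alpha\omega^2r\le\xi\omega r/3$.

Write $w/r=(z',x',y')$ and $u'=(x',y')$. The mean gradient of the hidden task in $u$ is
$$\omega\delta r\,\big[(Dk(x')^\top y',\ k(x'))+\Lambda_0u'\big].$$
Its last term cancels the multiple of the identity in $\omega Eu$. Consequently, $3V(w)/(\omega r)$ is within $2\xi/3$ of a vector of the form (6) at the point $w/r$. That vector has norm at most $\xi$, so Lemma 4 gives $\|k(x')\|<c_0$.

Only the hidden task depends on the random family of Lemma 3. A local query to the tasks can be answered with one local query to $k$. Likewise, $n$ tasks can be simulated from $n$ sampled maps $k_\sigma$. By Lemma 3(b) and (c), the success probability is at most $40/Q$ with fewer than $Q$ queries, and at most $2^{n+1}/Q$ with $n$ tasks. These bounds hold on average over the family, so for each algorithm they hold for some fixed member. Since $Q=e^{\Omega(d)}$, they have the stated form.

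*Rescaling.* Let $L_0$ bound the smoothness of all the tasks. Choose a common Lipschitz bound $G_0\ge L_0$ with $G_0^2/L_0\ge F(0)-\inf F$. Both constants depend only on the scheme.

Given $G$, $L$ and $\kappa$, carry out the construction with step size $\kappa/L_0$. Then replace each task $f$ by
$$\frac{G\ell}{G_0}\,f(w/\ell),\qquad\ell=\frac{GL_0}{G_0L}.$$
The new tasks are $G$-Lipschitz and $L$-smooth. With step size $\kappa/L$, their mean update is $(G/G_0)V(w/\ell)$, and the distribution is regular. The hard accuracy is
$$\epsilon_*=\frac{\xi\omega r}{9G_0}\,G .$$
In case (1), Lemma 5 gives $\omega r\ge c\kappa^p$. In case (2), Lemma 6 shows that $\omega r>0$ depends only on the scheme and $\kappa$. ∎
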